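# The price of dimension reduction in conditional moment inequalities for binary choice models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the binary choice model with a conditional quantile restriction, Chen and Lee (2019) characterized the identified set by moment inequalities that condition on two linear indices instead of all $d$ covariates. We determine how much power such inequalities can deliver. Suppose that there are $d\ge3$ continuous covariates, that the choice probability has Hölder smoothness $s>0$, and that violations are measured in the supremum norm on an interior region. Consider all tests whose level is controlled uniformly over the distributions satisfying the inequalities based on $k\ge2$ indices. Against correctly specified alternatives, their minimax separation rate is

$$\max\left\{n^{-s/(2s+2(d-k+1))},\ (\log n/n)^{s/(2s+d)}\right\}.$$

With two indices the effective dimension is therefore $2d-2$, which is worse than with no reduction. The full covariate rate is recovered if and only if $k\ge d/2+1$. For each $k$, one test attains the rate for all $s$. In a fixed, partially identified probit model with strong heteroskedasticity, we also exhibit a polynomial loss in terms of distance to the identified set.

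**Keywords:** *partial identification, conditional moment inequalities, binary choice, minimax testing, curse of dimensionality*

**JEL codes:** C12, C14, C25.

## 1 Introduction

Tests of conditional moment inequalities lose power as the number of conditioning variables grows (see Chernozhukov, Lee and Rosen (2013, henceforth CLR) and Armstrong (2018)). A natural response is to describe the same identified set with fewer conditioning variables. Yet two systems of inequalities can define the same set and still differ in how well they can be tested. This paper computes the difference in a leading case.

Consider the model
$$Y=1\{X'\beta\ge\varepsilon\},\tag{1.1}$$
where $X\in\mathbb R^d$, $\beta$ lies in a parameter space $\Gamma$, and the conditional $\tau$ quantile of $\varepsilon$ is zero (Manski, 1985, 1988). Its identified set is
$$\Theta=\{b\in\Gamma: X'b\,[P(Y=1|X)-\tau]\ge0\text{ a.s.}\}.\tag{1.2}$$
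Chen and Lee (2019, Lemma 1) proved that $\Theta$ equals
$$\widetilde\Theta=\{b\in\Gamma: X'b\,[P(Y=1|X'b,X'\gamma)-\tau]\ge0\text{ a.s. for all }\gamma\in\Gamma\}.\tag{1.3}$$
Since (1.3) calls only for bivariate smoothing, they argued that the CLR test applied to it escapes the curse of dimensionality. They left open the best bandwidth and the use of other test statistics with (1.3).

We bound what any such choice can achieve, provided that the resulting test is uniformly valid for the inequalities in (1.3). For $d\geq 3$, Hölder smoothness $s$ and the supremum norm on an interior region, the best separation rate is $n^{-s/(2s+2d-2)}$. The rate available from (1.2) is $(\log n/n)^{s/(2s+d)}$. For instance, when $s=2$ and $d=10$, bivariate smoothing suggests the exponent $1/3$, the full covariate inequalities give $1/7$, and the two-index inequalities give $1/11$. Each additional index lowers the effective dimension by two, until it reaches $d$.

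The full covariate rate is familiar from Dümbgen and Spokoiny (2001), Armstrong and Chan (2016) and Chetverikov (2018). Those papers test a given conditional moment function and do not ask what is lost by projecting it. Rosen and Ura (2020) use instruments built from two indices for finite sample inference in (1.1), and bound the power of their test from below. We know of no earlier limit on the power of all tests based on (1.3).

Section 2 sets up the testing problem. Section 3 gives the lower bound, and Section 4 constructs a test that attains it. Section 5 studies local parameter values under one fixed distribution. Section 6 concludes, and Appendix A contains the proofs.

## 2 Moment inequalities conditional on $k$ indices

Fix $d\ge3$, $k\in\{2,\dots,d\}$, $\tau\in(0,1)$ and $\alpha\in(0,1/2)$. Let $\Gamma=\{\gamma\in\mathbb R^d:|\gamma_1|=1\}$, and fix the value $b\in\Gamma$ to be tested. We observe $n$ independent draws of $(Y,X)$ from $P$, and write
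$$\eta(x)=P(Y=1|X=x)-\tau .$$
Let $B(x,r)$ denote a closed Euclidean ball, and put $\mathbb B=B(0,1)$. Fix a ball $K=B(x^\circ,r_0)$ such that $K^+=B(x^\circ,2r_0)$ lies in $\mathbb B\cap\{x'b>0\}$. The case $x'b<0$ is symmetric.

**Condition 1.** $X$ has a Lebesgue density $f\le\bar f$ that vanishes outside $\mathbb B$.

**Condition 2.** Model (1.1) holds for some $\beta\in\Gamma$. Given $X=x$, the error has $\tau$ quantile zero and a positive density on a neighborhood of zero.

**Condition 3.** (i) $f\ge\underline f>0$ on $K^+$. (ii) Let $\ell$ be the largest integer strictly below $s$. On $\mathbb B$, the partial derivatives of $\eta$ of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

We assume that some density satisfies Conditions 1 and 3(i). Condition 2 implies
$$\operatorname{sgn}\eta(x)=\operatorname{sgn}(x'\beta).\tag{2.1}$$
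Conversely, any $\eta$ with $0<\tau+\eta<1$ that satisfies (2.1) arises under Condition 2. To see this, take $\varepsilon=\sigma(X)[\xi-\Phi^{-1}(\tau)]$, where $\xi$ is an independent standard normal variable. Set
$$\sigma(x)=\frac{x'\beta}{\Phi^{-1}(\tau+\eta(x))-\Phi^{-1}(\tau)}$$
if $x'\beta\neq0$, and $\sigma(x)=1$ otherwise.

Let $\mathcal H_k$ be the set of distributions that satisfy Condition 1 and
$$X'b\;E(Y-\tau\mid X'b,X'\gamma_2,\dots,X'\gamma_k)\ge0\ \text{ a.s. for all }\gamma_2,\dots,\gamma_k\in\Gamma.\tag{2.2}$$
Thus $\mathcal H_2$ corresponds to (1.3), $\mathcal H_d$ corresponds to (1.2), and $\mathcal H_d\subset\dots\subset\mathcal H_2$. We call a sequence of tests $\phi_n$ a **$k$-index test** if
$$\limsup_{n\to\infty}\ \sup\{E_P\phi_n: P\in\mathcal H_k\text{ satisfies Condition 3}\}\le\alpha.\tag{2.3}$$

This definition places no restriction on the statistic, the bandwidth, the choice of indices or the critical value. It requires only that the level be guaranteed by the inequalities (2.2) and regularity conditions. That is the kind of guarantee a general purpose moment inequality procedure offers when it is supplied with (2.2).

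Condition 2 is not imposed in (2.3). Among distributions that satisfy it, all the sets $\mathcal H_k$ coincide by Chen and Lee's lemma. They differ outside the model, and the question is how close these additional distributions come to the alternatives.

The alternatives are required to satisfy the model. Define
$$\Delta(P)=\max_{x\in K}\{-x'b\,\eta(x)\},\qquad \mathcal A(\rho)=\{P:\text{Conditions 1–3 hold and }\Delta(P)\ge\rho\}.$$
If $\rho>0$ and $P\in\mathcal A(\rho)$, then $b\notin\Theta=\widetilde\Theta$.

## 3 A lower bound for all $k$-index tests

Let
$$\rho_{n,k}=\max\left\{n^{-s/(2s+2(d-k+1))},\ (\log n/n)^{s/(2s+d)}\right\}.$$
For large $n$, the first term is the maximum if and only if $k<d/2+1$.

**Theorem 1.** *For every $s,L>0$ and $\epsilon>0$ there is $c>0$ with the following properties.*

*(i) Every $k$-index test satisfies*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal A(c\rho_{n,k})}E_P\phi_n\le\alpha+\epsilon .$$

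*(ii) With $\rho_{n,d}$ in place of $\rho_{n,k}$, the conclusion holds even for tests whose level is controlled only over the members of $\mathcal H_d$ that satisfy Conditions 2 and 3.*

*Both statements remain true if $f$ is any known density satisfying Conditions 1 and 3(i).*

Part (ii) follows from a classical construction. It shows that the model itself does not improve on the $d$-dimensional rate. Part (i) shows that a test based on few indices does strictly worse.

To see why, give $\eta$ a dent of depth $\rho$ and width $h\approx\rho^{1/s}$, just on the negative side of the hyperplane $x'\beta=0$. Conditioning on $k$ indices averages $\eta$ over planes of dimension $q=d-k$. On each plane the dent contributes at most a multiple of $\rho h^q$, so a positive layer of that height hides it. The model already permits such a layer where $x'\beta>0$. It remains to extend the layer across a set of probability of order $h^2$. The data cannot reveal this extension unless $n\rho^2h^{2q+2}\gtrsim1$.

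That a wide, low function can dominate every plane integral of a narrow, tall one is known in integral geometry; see Koldobsky, Roysdon and Zvavitch (2023, Example 1.3). Here one of the two distributions must also obey (2.1). Placing the dent next to the hyperplane is what gives the sharp exponent.

The construction also has a consequence that does not involve definition (2.3). For $k<d/2+1$, the proof gives $P_1\in\mathcal A(c\rho_{n,k})$ and $P_0\in\mathcal H_k$ with $nE(\eta_1-\eta_0)^2\le\epsilon^2$, for small $c$ and large $n$. By the Cauchy–Schwarz inequality,
$$E_{P_1}[(Y-\tau)g(X)]\ge-\epsilon\sqrt{Eg^2(X)/n}$$
for every instrument $g$ whose moment is nonnegative under (2.2). This covers the summands of Chen and Lee's estimator for every nonnegative kernel, bandwidth, location and $\gamma$. Under $P_1$, none of these moments is negative by more than a small fraction of its standard error.

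## 4 A test that attains the bound

Taking the infimum over all windows and indices would cost a logarithmic factor. We avoid it by locating a violation with half of the sample and comparing directions in pairs with the other half. Pairwise comparison is borrowed from the theory of estimation by testing (Birgé, 2006).

Put $m=d-2$ and $j=k-2$. Split the sample into two parts of sizes $n_1,n_2\ge n/3$. Let $S_i(g)$ be the average of $(Y-\tau)g(X)$ over part $i$, and let $S(g)$ be its expectation. The bandwidths are the numbers $h\in\{1/2,1/4,\dots\}$ with $h^d\ge\log n/n$. For a constant $A\ge1$, define
$$\mu(h)=A\left(\frac{h^{2k-2}+h^d\log n}{n}\right)^{1/2}.$$

Use orthonormal coordinates whose first axis points along $b$. For each $h$, tile $\mathbb R^d$ by a grid of cubes of side $h/d$. A *candidate* is a pair $(x^*,h)$, where $x^*\in\mathbb B$ is the center of such a cube $Q^*$ and $x^{*\prime}b>h\|b\|$. Its *block* consists of the cubes whose centers are within $4h$ of $x^*$ in every coordinate.

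Given a candidate, write $x-x^*=(t,\tilde x)\in\mathbb R\times\mathbb R^{d-1}$. A *chart* is a choice of one coordinate of $\tilde x$ and a sign. Call this signed coordinate $y$, and collect the others in $z\in\mathbb R^m$. There are $2(d-1)$ charts. In each chart, for $u,v\in[-1,1]^m$, let
$$w=1\{|t|\le h\}\,(1+\|z\|^2/h^2)^{-j/2},\qquad \kappa_u=1\{|y+z'u|\le h\},\qquad I_u=1\{y+z'u\le h\},$$
$$\kappa_{uv}=\int_0^1\kappa_{\lambda u+(1-\lambda)v}\,d\lambda,\qquad g_{uv}=w\,\kappa_{uv}\,\frac{I_u}{I_u+I_v},$$
where $0/0=0$. Finally, let $U=[-1,1]^m\cap(h/d)\mathbb Z^m$. The test $\phi_n^*$ proceeds as follows.

> 1. Flag each candidate $(x^*,h)$ for which $S_1(1_Q)\le-6\mu(h)$ for every cube $Q$ in its block.
> 2. If none is flagged, accept. Otherwise take the first flagged candidate in some fixed order.
> 3. Compute $T=\min_{\text{charts}}\ \min_{u\in U}\ \max_{v\in U}S_2(g_{uv})$, and reject if and only if $T\le-\mu(h)$.

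**Theorem 2.** *There is $A$, depending only on $(d,\bar f,\alpha)$, such that:*

*(i) $E_P\phi_n^*\le\alpha$ for all $n\ge3$ and all $P\in\mathcal H_k$.*

*(ii) For every $s,L,\underline f$ and $K$ there is $C^*$ such that, for all large $n$,*
$$\inf_{P\in\mathcal A(C^*\rho_{n,k})}E_P\phi_n^*\ge1-\alpha.$$

Theorems 1 and 2 identify $\rho_{n,k}$ as the minimax rate, with no logarithmic gap. The test does not use $s$, $L$, $\underline f$ or $K$, so adapting to them costs nothing in rate. Its constants are not optimized for practical use.

The weight $w$ is an average over $k-2$ random indices. The function $(1+\|z\|^2)^{-j/2}$ is square integrable on $\mathbb R^m$ exactly when $2j>m$, which explains the threshold $k=d/2+1$. At the threshold the integral diverges logarithmically, and that logarithm is the one already needed to locate the violation. A similar half-dimension threshold governs the regularity of integrals over planes (Falconer, 1980).

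For $k=2$, a plain infimum over two-index windows, in the spirit of Chen and Lee's statistic, attains the rate $(\log n/n)^{s/(2s+2d-2)}$; see the end of Appendix A.2. The loss in Theorem 1 therefore comes from the inequalities themselves, and another statistic can remove only the logarithm.

## 5 An example with a fixed distribution

The alternatives in Theorem 1 change with $n$. We now fix $P$ and let the tested parameter approach the identified set.

Let $d\ge4$ and $\tau=1/2$, and append a constant to the covariates, so that $X=(X_1,Z,1)$. Let $X_1$ be uniform on $[-1,0]\cup[1,2]$, $Z$ uniform on $[-1,1]^{d-1}$, and $\xi$ standard normal, all independent. Let $P$ be generated by
$$Y=1\{X_1\ge\|Z\|^{d-1}\xi\},\tag{5.1}$$
with the error scale set to one on the null event $Z=0$. Condition 2 holds with $\beta=(1,0,0)$. The vector $b_\delta=(1,0,\delta)$ belongs to $\Theta$ if and only if $-1\le\delta\le0$, so $\beta$ is partially identified. Every member of $\Theta$ has a nonpositive intercept. Hence for $\delta>0$ the distance from $b_\delta$ to $\Theta$ is $\delta$.

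In this section, a test must have asymptotic level $\alpha$ uniformly over all distributions that have this covariate law and satisfy the relevant inequalities. No smoothness is imposed. Tests may be tailored to (5.1), so we are comparing power envelopes.

**Theorem 3.** *Let $\delta_n\downarrow0$, and consider testing $b_{\delta_n}$ when the data follow (5.1).*

*(i) If $n^{1/2}\delta_n\to\infty$, some test of the inequalities in (1.2) has power tending to one.*

*(ii) If $n^{(d-1)/(3d-5)}\delta_n\to0$, every test of the inequalities in (1.3) has power at most $\alpha+o(1)$. If $n^{(d-1)/(3d-5)}\delta_n\to\infty$, some such test has power tending to one.*

The full covariate inequalities can thus exclude these parameter values at the root-$n$ rate. The best two-index exponent is strictly smaller, and tends to $1/3$ as $d$ grows.

## 6 Conclusions

Two indices preserve the identified set of the binary choice model, but they need not preserve the ability to test it. For uniformly valid tests over Hölder classes in the supremum norm, they raise the effective dimension from $d$ to $2d-2$. Avoiding a loss requires at least $d/2+1$ indices.

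The lower bound applies to the methods of CLR, Andrews and Shi (2013), Armstrong and Chan (2016) or Chetverikov (2018) whenever they are applied to (1.3) in a way that satisfies (2.3). Under the same proviso, it covers integrating over directions and selecting a direction from the data. Escanciano (2006) and Lavergne and Patilea (2008) use these two devices for moment equalities.

The loss is a worst case, and it is driven by the unrestricted heteroskedasticity that the model allows. If $c_1|x'\beta|\le|\eta(x)|\le c_2|x'\beta|$, then
$$|E(\eta(X)\mid X'b,X'\beta)|\ge(c_1/c_2)\,|\eta(X)|,$$
so projection dilutes a violation by at most a constant factor. Chen and Lee's simulation design is of this kind, and our results are consistent with the gains they report there.

## A Appendix: Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $h$ and may change from line to line. If $P_0$ and $P_1$ share the covariate law, then for any test $\phi_n$,
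$$|E_{P_1}\phi_n-E_{P_0}\phi_n|\le\tfrac12\big(e^{n\chi^2}-1\big)^{1/2},\qquad \chi^2=E\frac{(\eta_1-\eta_0)^2}{(\tau+\eta_0)(1-\tau-\eta_0)}.\tag{A.1}$$
This holds because the likelihood ratio of the sample has second moment $(1+\chi^2)^n$ under $P_0$.

### A.1 Proof of Theorem 1

Fix $f$. Choose an interior point $x_0$ of $K$ that is not on the first of the original coordinate axes. Then some $\beta\in\Gamma$ satisfies $x_0'\beta=0$. Since $x_0'b>0$, the vectors $b$ and $\beta$ are linearly independent.

In this proof, $(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ denotes affine coordinates with origin $x_0$. We take $t$ and $y$ to be positive multiples of $(x-x_0)'b$ and $x'\beta$, and scale the coordinates so that $[-2,2]^d\subset K$.

Fix two infinitely differentiable functions with values in $[0,1]$. The function $\psi$ on $\mathbb R^d$ equals one on $[-1,1]^d$ and vanishes outside $(-2,2)^d$. The function $\Psi$ on $\mathbb R$ vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$.

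**Part (i) for $k<d/2+1$.** Here $q=d-k\ge1$. Let $h=n^{-1/(2s+2q+2)}$. For large $n$ we have $h\le1/8$ and $\rho_{n,k}=h^s$. Define
$$D=\psi(t/h,\ y/h+2,\ z/h),\qquad \Lambda_i=\psi(t/(2h),y,z)\,\Psi(y/h+i),\quad i\in\{0,5\}.$$
These functions are supported in $K$. With $M=2(4\sqrt d)^q\,\bar f/\underline f$ and a small constant $a>0$, put
$$\eta_0=ah^s(Mh^q\Lambda_5-D),\qquad \eta_1=ah^s(Mh^q\Lambda_0-D)+x'\beta/n .$$

*Smoothness.* Derivatives of order $i$ of $D$, $\Lambda_0$ and $\Lambda_5$ are $O(h^{-i})$. Hence these functions, multiplied by $h^s$, have bounded Hölder norms of order $s$. Since $Mh^q\to0$, both $\eta_0$ and $\eta_1$ satisfy Condition 3 for small $a$ and large $n$. Both tend to zero uniformly.

*The alternative.* The function $D$ vanishes for $y\ge0$, and $\Lambda_0$ vanishes for $y\le0$. So $\eta_1$ satisfies (2.1). Evaluating at $(0,-2h,0)$ gives $\Delta(P_1)\ge ah^s\min_Kx'b$.

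*The null.* We claim that $P_0\in\mathcal H_k$. Enlarge the span of $b,\gamma_2,\dots,\gamma_k$ to dimension $k$ if necessary. Note that $\eta_0=0$ where $x'b\le0$. By iterated expectations, it therefore suffices to prove $\int_F\eta_0f\ge0$ for every $q$-dimensional affine plane $F$ on which $t$ is constant. We may measure volume on $F$ in the new coordinates, since this changes the integral by a positive factor.

If $F$ misses the support of $D$, the inequality is immediate. Otherwise take a point $p$ in their intersection. It has $|t(p)|\le2h$ and $y(p)\ge-4h$, and all its coordinates are at most $1/2$ in absolute value. Hence $\Lambda_5=1$ on
$$\{x\in F:\ \|x-p\|\le1/2,\ y(x)\ge y(p)\}.$$
By reflection through $p$, this set contains at least half of a $q$-dimensional ball of radius $1/2$. The support of $D$ meets $F$ within a ball of radius $2\sqrt d\,h$. Writing $\omega_q$ for the volume of the unit $q$-ball, we obtain
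$$\int_F\eta_0f\ \ge\ ah^s\omega_q\left[\underline f\,Mh^q\,2^{-q-1}-\bar f\,(2\sqrt d\,h)^q\right]=0 .$$

*The distance.* The functions $\Lambda_0$ and $\Lambda_5$ differ only where $|t|\le4h$ and $-5h\le y\le h$. This set has probability at most $Ch^2$. Therefore
$$nE(\eta_1-\eta_0)^2\le Ca^2nh^{2s+2q+2}+o(1)=Ca^2+o(1).$$
For small $a$, the result follows from (A.1) and (2.3).

**Part (ii), and part (i) for $k\ge d/2+1$.** In this range $\rho_{n,k}=\rho_{n,d}$, so it suffices to prove (ii). We use the usual mixture of disjoint bumps (Ingster and Suslina, 2003).

Let $h=(\log n/n)^{1/(2s+d)}$. Choose $N\ge ch^{-d}$ translates $D_1,\dots,D_N$ of $\psi(\cdot/h)$ with disjoint supports in $K\cap\{x'\beta<0\}$. Put
$$\eta_0=x'b/n,\qquad \eta_l=-ah^sD_l+x'\beta/n .$$
For small $a$ and large $n$, all these functions satisfy Conditions 2 and 3. Moreover $P_0\in\mathcal H_d$ and $\Delta(P_l)\ge ah^s\min_Kx'b$.

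By (A.1), deleting the terms $x'b/n$ and $x'\beta/n$ changes rejection probabilities by $o(1)$, uniformly in $l$. After this deletion, let $R_l$ be the sample likelihood ratio of $P_l$ to $P_0$. Disjointness gives $E_0R_lR_{l'}=1$ for $l\ne l'$. Also $E_0R_l^2\le\exp(Ca^2nh^{2s+d})=n^{Ca^2}$. Thus, for small $a$,
$$E_0\Big(N^{-1}\sum_lR_l-1\Big)^2\le n^{Ca^2}/N\to0 .$$
The average power against $P_1,\dots,P_N$ is then at most $\alpha+o(1)$. ∎

### A.2 Proof of Theorem 2

We need four lemmas. In the first three, the candidate $(x^*,h)$ is fixed and $\mu=\mu(h)$. For a function $g$, $\|g\|_2$ is its Lebesgue $L^2$ norm on $\mathbb B$. Note that $\|z\|\le2$ on $\mathbb B$.

**Lemma 1.** *If $P\in\mathcal H_k$, then $S(g_{uv})+S(g_{vu})\ge0$ in every chart and for all $u,v$.*

*Proof.* If $\kappa_{uv}>0$, then $I_u+I_v\ge1$. Hence $g_{uv}+g_{vu}=w\kappa_{uv}$. For independent standard normal vectors $\zeta_1,\dots,\zeta_j\in\mathbb R^m$,
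$$(1+\|z\|^2/h^2)^{-j/2}=E\exp\Big(-\sum_{l=1}^j(z'\zeta_l)^2/(2h^2)\Big).\tag{A.2}$$
So $w\kappa_{uv}$ is a mixture of nonnegative functions of $x'b$ and $j+1=k-1$ other linear forms. Each of these functions vanishes where $x'b\le0$, because $x^{*\prime}b>h\|b\|$. Adding a multiple of $b$ moves the coefficient vector of any form into $\Gamma$ without changing the conditioning information. Now apply (2.2) and Fubini's theorem. ∎

**Lemma 2.** *Assume Condition 1. Fix a chart, $u_0\in U$ and $\epsilon>0$. Call $(u,v)\in U^2$ admissible if $\|u-u_0\|\le\|u-v\|$. If $A\ge A_0(d,\bar f,\epsilon)$, then with probability at least $1-\epsilon$,*
$$|S_2(g_{uv})-S(g_{uv})|<\mu\quad\text{for all admissible }(u,v).$$

*Proof.* Constants in this proof depend only on $d$ and $\bar f$. Since $nh^d\ge\log n$, we have $n\mu\ge A\log n$. For $|g|\le1$, Bernstein's inequality therefore gives
$$P\big(|S_i(g)-S(g)|\ge\mu/2\big)\le2\exp(-cn\mu^2/\|g\|_2^2)+2n^{-cA}.\tag{A.3}$$
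If $\|g\|_2^2\le Ch^d$, the right side is at most $4n^{-cA}$. There are at most $n^C$ pairs $(u,v)$.

For each $z$, we have $\int\kappa_{uv}\,dy=2h$ and $\kappa_{uv}\le1$. Consequently
$$\|w\kappa_{uv}\|_2^2\le4h^d\!\int_{\|z\|\le2/h}\!(1+\|z\|^2)^{-j}dz\le
\begin{cases}Ch^{2k-2},&m>2j,\\ Ch^d\log n,&m=2j,\\ Ch^d,&m<2j.\end{cases}\tag{A.4}$$
Write $\theta=\|u-v\|$. If $\theta>0$, we also have
$$\kappa_{uv}\le\min\{1,\ 2h/|z'(u-v)|\}\le(2h/|z'(u-v)|)^{1/2}.$$
The function $|z_1|^{-1/2}$ is integrable on the unit sphere. Using polar coordinates and $w\le(h/\|z\|)^j$, we obtain for $0\le R\le2$ that
$$\|w\kappa_{uv}1\{\|z\|>R\}\|_2^2\le Ch^{2j+2}(h/\theta)^{1/2}\int_R^2r^{m-2j-3/2}\,dr.\tag{A.5}$$

*Case $m<2j$.* Since $0\le g_{uv}\le w\kappa_{uv}$, the claim follows from (A.3), (A.4) and a union bound.

*Case $m>2j$.* Combining (A.4) with (A.5) at $R=0$ gives
$$\|g_{uv}\|_2^2\le Ch^{2k-2}(1+\theta/h)^{-1/2}.$$
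Both members of an admissible pair lie within $2\theta$ of $u_0$. So at most $C2^{2ml}$ admissible pairs satisfy $2^l\le1+\theta/h<2^{l+1}$. By (A.3), the failure probability is at most
$$C\sum_{l\ge0}2^{2ml}\exp(-cA^22^{l/2})+2n^{C-cA}.$$
This tends to zero as $A\to\infty$, uniformly in $n\ge3$.

*Case $m=2j$.* Now $2j+2=d$. Define $G_R=\frac12w\kappa_{u_0}1\{\|z\|\le R\}$. For an admissible pair take $R=\min\{2,h/\theta\}$, with $R=2$ if $\theta=0$. We claim that
$$\|g_{uv}-G_R\|_2^2\le Ch^d.\tag{A.6}$$
By (A.5), the region $\|z\|>R$ contributes at most $Ch^d$.

Next let $\|z\|\le R$. Every point $\bar u$ of the segment from $u$ to $v$ is within $2\theta$ of $u_0$. Suppose that $y+z'u_0$ is farther than $2\theta\|z\|$ from both $h$ and $-h$. Then $\kappa_{\bar u}=\kappa_{u_0}$ along the segment, and $I_u=I_v=1$ when this common value is one. Hence $g_{uv}=G_R$ at such points. The remaining values of $y$ form a set of length at most $8\theta\|z\|$, on which $|g_{uv}-G_R|\le w$. They contribute at most
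$$16h\theta\int_{\|z\|\le R}(h/\|z\|)^{2j}\|z\|\,dz\le Ch^{2j+1}\theta R\le Ch^d.$$
This proves (A.6). By (A.3), all the remainders $g_{uv}-G_R$ have sampling error below $\mu/2$, except with probability $4n^{C-cA}$.

It remains to control $G_R$ uniformly in $R$. Symmetrize, order the observations by $\|z\|$, and apply Doob's $L^2$ inequality to the resulting partial sums. With (A.4), this yields
$$E\sup_{R\le2}|S_2(G_R)-S(G_R)|\le4(\bar f/n_2)^{1/2}\|G_2\|_2\le C\mu/A.$$
Markov's inequality completes the proof. ∎

**Lemma 3.** *Assume Conditions 1 and 2, and suppose that $S(1_Q)<0$ for every cube $Q$ in the block. Then there are a chart and $u_0\in U$ such that $S(g_{u_0v})\le\frac25S(1_{Q^*})$ for all $v\in U$.*

*Proof.* Write $\beta=(\beta_t,\tilde\beta)$ in the coordinates of Section 4. By (2.1), every cube in the block contains a point with $x'\beta<0$. Apply this to the cube centered at $x^*+4h\operatorname{sgn}(\beta)$, where the sign is taken coordinatewise. We obtain
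$$x^{*\prime}\beta+3h\|\beta\|_1<0.$$
Choose a chart in which $\tilde x'\tilde\beta=\|\tilde\beta\|_\infty(y+z'\bar u)$ for some $\bar u\in[-1,1]^m$. Choose $u_0\in U$ with $\|u_0-\bar u\|\le h$.

If $x\in\mathbb B$ and $g_{u_0v}(x)>0$, then $|t|\le h$ and $y+z'\bar u\le3h$. It follows that
$$x'\beta\le x^{*\prime}\beta+h|\beta_t|+3h\|\tilde\beta\|_\infty<0.$$
Thus $\eta\le0$ almost surely where $g_{u_0v}>0$.

On $Q^*$, we have $|y+z'u|\le h$ for all $u\in[-1,1]^m$, and $\|z\|^2\le h^2/(4d)$. Hence $g_{u_0v}=w/2\ge e^{-1/8}/2>2/5$ on $Q^*$. The claim follows. ∎

**Lemma 4.** *There is $c>0$ such that, for all small $\rho$ and all $P\in\mathcal A(\rho)$, we have $\eta\le-c\rho$ on some ball of radius $c\rho^{1/s}$ contained in $K^+$.*

*Proof.* Choose $x_1\in K$ with $\eta(x_1)\le-\rho/\|b\|$. By (2.1), continuity of $\eta$ and positivity of $f$, we have $x'\beta\,\eta(x)\ge0$ throughout $K^+$. In particular $x_1'\beta\le0$.

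Let $H=a\rho^{1/s}\le r_0$, where $a$ is chosen below. Let $\pi$ be the Taylor polynomial of $\eta$ of degree $\ell$ at $x_1$. On $B(x_1,H)$ we have $|\eta-\pi|\le Ca^s\rho$, and the maximum $M$ of $|\pi|$ is at least $\rho/\|b\|$.

The set $B(x_1,H/2)\cap\{x'\beta<0\}$ contains an open ball of radius $H/4$. All norms on polynomials of degree at most $\ell$ are equivalent. After rescaling, this gives a point $x_2$ in that ball with $|\pi(x_2)|\ge c_1M$, and it gives $\|\nabla\pi\|\le CM/H$ on $B(x_1,H)$. These constants depend only on $d$ and $\ell$.

So on some ball $B(x_2,c_2H)\subset B(x_1,H)$, the polynomial $\pi$ has constant sign and $|\pi|\ge c_1M/2$. For small $a$, $\eta$ has the same sign there and $|\eta|\ge c_1M/4$. The sign is negative because $x_2'\beta<0$. ∎

*Proof of Theorem 2.* Let $\mathcal E$ be the event that $|S_1(1_Q)-S(1_Q)|<\mu(h)$ for all bandwidths $h$ and all corresponding cubes $Q$. At most $n^C$ of these cubes meet $\mathbb B$, and $\|1_Q\|_2^2\le h^d$. By (A.3), we can choose $A$ so that $P(\mathcal E)\ge1-\alpha/2$ and Lemma 2 holds with $\epsilon=\alpha/(2d)$.

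(i) Condition on the first subsample, suppose that a candidate is selected, and fix a chart. For $u\in U$, let $v(u)$ be a point farthest from $u$ among those $v\in U$ with $S(g_{uv})\ge0$. By Lemma 1, $v=u$ qualifies, so $v(u)$ exists. Put $\theta(u)=\|u-v(u)\|$, and let $u_0$ minimize $\theta$. None of these objects depends on the second subsample.

For any $u$, Lemma 1 shows that $S(g_{uu_0})\ge0$ or $S(g_{u_0u})\ge0$. Therefore
$$\|u-u_0\|\le\max\{\theta(u),\theta(u_0)\}=\theta(u),$$
so $(u,v(u))$ is admissible. On the event of Lemma 2, we then have $S_2(g_{u,v(u)})>-\mu$ for every $u$, and this chart does not cause rejection. Summing over the $2(d-1)$ charts proves (i).

(ii) Let $P\in\mathcal A(\rho)$ with $\rho=C^*\rho_{n,k}$, and let $n$ be large. Take a dyadic $h\in[c_3\rho^{1/s},2c_3\rho^{1/s}]$. For a small constant $c_3$ that does not depend on $C^*$, the ball of Lemma 4 contains the whole block of some $(x^*,h)$ with $x^{*\prime}b>h\|b\|$. Each cube of that block satisfies
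$$S(1_Q)\le-ch^{s+d}.\tag{A.7}$$
By the definition of $\rho_{n,k}$, both $nh^{2s+2(d-k+1)}$ and $nh^{2s+d}/\log n$ exceed any given constant once $C^*$ is large. Hence $h$ is one of the bandwidths, and the right side of (A.7) is at most $-7\mu(h)$. So some candidate is flagged on $\mathcal E$.

On $\mathcal E$, whichever candidate is selected has $S(1_Q)\le-5\mu$ throughout its block, where $\mu$ is evaluated at its own bandwidth. Lemma 3 gives a chart and $u_0$ with $S(g_{u_0v})\le-2\mu$ for all $v$. All pairs $(u_0,v)$ are admissible. By Lemma 2, the test rejects with conditional probability at least $1-\alpha/2$. This proves (ii). ∎

*The plain infimum for $k=2$.* Here $w\kappa_u=2g_{uu}$ is the indicator of a window in two indices. Reject if $S_2(w\kappa_u)\le-Ah(\log n/n)^{1/2}$ for some candidate, chart and $u$. By (A.4), Bernstein's inequality and a union bound, all sampling errors are below $Ah(\log n/n)^{1/2}$ with probability at least $1-\alpha$ when $A$ is large. Lemma 1 then gives the level. Under $\mathcal A(\rho)$, (A.7) and Lemma 3 give a window with $h\asymp\rho^{1/s}$ and mean at most $-ch^{s+d}$. It is detected once $nh^{2s+2d-2}\ge C\log n$, which is the rate stated in Section 4.

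### A.3 Proof of Theorem 3

Write $\delta=\delta_n$, $p=d-1\ge3$, $r=\delta^{1/p}$ and $W=\{-\delta<x_1<0\}$. Then
$$\delta r^p=\delta^2,\qquad \delta r^{2p-2}=\delta^{(3d-5)/(d-1)}.$$
Almost everywhere, $\eta=\Phi(x_1/\|z\|^p)-1/2$. Outside $W$ we have $x'b_\delta\,\eta\ge0$. On $W$ we have $x'b_\delta>0$ and
$$0\le-\eta\le\min\{1,(r/\|z\|)^p\}.\tag{A.8}$$

*Tests.* Given an instrument $g$, reject when the sample mean of $(Y-1/2)g(X)$ is below $-(Eg^2/(\alpha n))^{1/2}$. By Chebyshev's inequality, the rejection probability is at most $\alpha$ if $S(g)\ge0$. It tends to one if $S(g)<0$ and $nS(g)^2/Eg^2\to\infty$. Take
$$g_1=1_W1\{\|z\|\le r\},\qquad g_2=1_W(1+\|z\|^2/r^2)^{-1/2}.$$
The inequalities in (1.2) imply $S(g_1)\ge0$. By (A.2), those in (1.3) imply $S(g_2)\ge0$.

Under (5.1), $\eta\le\Phi(-1/2)-1/2$ when $-\delta<x_1\le-\delta/2$ and $0<\|z\|\le r$. Hence $S(g_i)\le-c\delta r^p$ for $i=1,2$. Also $Eg_1^2\le C\delta r^p$ and, because $p\ge3$, $Eg_2^2\le C\delta r^2$. The two ratios $nS(g_i)^2/Eg_i^2$ are therefore at least $cn\delta r^p$ and $cn\delta r^{2p-2}$. This proves (i) and the second claim of (ii).

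*Lower bound.* Let $\lambda=Mr^{p-1}$ for a large constant $M$, and put $\eta_0=\eta+\lambda1_W$. Conditioning on $(X'b_\delta,X'\gamma)$ amounts to conditioning on $X_1$ and at most one linear form in $Z$. So $P_0$ satisfies the inequalities in (1.3) provided that
$$\int_{F\cap[-1,1]^p}\eta_0(x_1,z)\,dz\ge0$$
for every $x_1\in(-\delta,0)$ and every affine hyperplane $F\subset\mathbb R^p$.

If $F$ misses $B(0,1/2)$, then (A.8) gives $|\eta|\le(2r)^p\le\lambda$ on $F$. Otherwise $F\cap[-1,1]^p$ contains a $(p-1)$-dimensional ball of radius $1/2$. The integral of the right side of (A.8) over $F$ is largest when $F$ passes through the origin, and is then at most $Cr^{p-1}$. For large $M$, the required inequality holds in both cases.

On $W$, the probability $1/2+\eta_0$ lies in $[\lambda,3/4]$ for large $n$. It is at least $\Phi(-1)$ when $\|z\|\ge r$. The quantity $\chi^2$ in (A.1) therefore satisfies
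$$\chi^2\le C\delta(\lambda^2+\lambda r^p)\le C\delta r^{2p-2}.$$
Under the first hypothesis of (ii), $n\chi^2\to0$. The power is then at most $\alpha+o(1)$. ∎
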